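# Fair Domain Generalization: A Coding Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair domain generalization (FairDG) asks for a classifier that is accurate and satisfies equalized odds in a domain it has never seen. Existing FairDG bounds contain a source–target distance that need not shrink as sources are added, so they do not say when the task is possible. We determine its minimax error for unrestricted classifiers, up to constant factors, for **every population of domains**. With $m$ sources and $L$ classes, the error is of order $\mathbb E\exp(-\frac12H_2(\mathbf D_S\mid\mathbf X))$, where $H_2$ is the conditional Rényi entropy of the domain index among $\lceil m/\log_2L\rceil$ sources. Fairness thus costs a factor $\log L$ in domains compared with accuracy alone, and the number of protected groups costs nothing. For shifts composed of many independent factors, there is a sharp threshold at $\ln m=I(\mathbf D;\mathbf X)$, and we identify the error exponent above it. The optimal rate is attained by a confidence penalty that is strongest on inputs that reveal their domain. Making the usual mutual information penalties vanish does not attain it.

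## 1 Introduction

A model trained at a few hospitals, or on a few age groups, is often deployed elsewhere. Domain generalization (DG) studies whether its accuracy survives the move. FairDG also asks that its error rates remain equal across protected groups.

Lian et al. (2025) bound the target risk and the target equalized odds (EOD) violation for many classes and groups. Their bounds combine mutual information (MI) terms, which training can reduce, with a distance between the target and the source mixture, which it cannot. That distance can stay constant even with infinitely many sources. This leaves the basic question open: *how many source domains does FairDG need, and which property of the shift determines this number?*

We answer this question with matching upper and lower bounds:

(1) We characterize the minimax error for every population of input distributions. We also characterize it for every fixed list of input distributions under leave-one-domain-out evaluation, with no sampling assumption.

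(2) We show that this error has the same order as the error in the soft covering problem of information theory, plus an unavoidable square-root term. This yields a sharp MI threshold and an exact exponent.

(3) We give a convex objective that attains the optimal rate. A finite-sample version reaches the same threshold with a number of domains that does not depend on the size of the model class.

## 2 Related Works

Pham et al. (2023) and Lian et al. (2025) give FairDG upper bounds containing a source–target distance. For accuracy alone, guarantees have been based on kernel or Rademacher complexity (Blanchard et al. 2011; Wang et al. 2026), on Rényi divergence to the target (Mansour et al. 2009), and on the information a trained model holds about its sources (Dong et al. 2024).

Dwork et al. (2025) characterize the number of domains needed for low error on most domains through a combinatorial dimension. Dwork et al. (2026) study adversarially chosen domains in terms of VC dimension. Both concern accuracy and worst-case choices of domains. Our characterization covers fairness and holds separately for each population.

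Our upper bound uses the stability of regularized minimizers (Bousquet and Elisseeff 2002), which can hold when uniform convergence fails (Shalev-Shwartz et al. 2010). Its weights adapt the per-coordinate step sizes of McMahan and Streeter (2010) and Duchi et al. (2011). The closest minimax result we know is that of Duchi et al. (2013), for convex optimization over a box with sparse data. We treat arbitrary populations and multi-class outputs, and our lower bound arises from EOD alone.

The norm in Eq. (3) is familiar from Rademacher sums (Montgomery-Smith 1990). Soft covering originates with Wyner (1975) and Han and Verdú (1993). Confidence penalties were studied empirically by Pereyra et al. (2017). **Appendix D** gives further comparisons.

## 3 Problem Formulation

| Symbol | Description |
|---|---|
| $\mathcal X,\mathcal Y,\mathcal G$ | Inputs, classes and groups |
| $L,K$ | Numbers of classes and groups, both at least 2 |
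| $s$ | $\log_2L$ |
| $d$ | A domain: a distribution $P_d$ of $(\mathbf X,\mathbf Y,\mathbf G)$ |
| $f$ | A randomized classifier, with prediction $\hat{\mathbf Y}\sim f(\cdot\mid\mathbf X)$ |
| $m$ | Number of source domains |

**Assumption 1.** The set $\mathcal X$ is finite, and every cell $(y,g)$ has positive probability in every domain. No bound depends on $|\mathcal X|$.

**Assumption 2** (not used in Theorem 1). The target $d_0$ and the sources $d_1,\dots,d_m$ are independent draws from an unknown distribution $\mathcal M$.

**Domain Generalization:** The risk is $\mathcal R_d(f)=P_d(\hat{\mathbf Y}\ne\mathbf Y)$. To isolate the cost of domains, the learner receives the source distributions exactly. Theorem 5 treats finite samples.

**Algorithmic Fairness:** We measure violations of EOD (Hardt et al. 2016) with the metric of Lian et al., and weigh them against risk by $\lambda\in[0,1]$:

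$$
\Delta_d(f)=\frac{2}{LK(K-1)}\sum_y\sum_{\{g,g'\}}\mathrm{TV}\big(P_d^{\hat{\mathbf Y}\mid y,g},P_d^{\hat{\mathbf Y}\mid y,g'}\big),\qquad J_d=(1-\lambda)\mathcal R_d+\lambda\Delta_d. \tag{1}
$$

**Populations:** The *input law* of $d$ is

$$p_d=\frac12P_d^{\mathbf X}+\frac1{2LK}\sum_{y,g}P_d^{\mathbf X\mid y,g}.$$

It is simply the distribution of $\mathbf X$ when the cells are equally likely. The *population* $\Pi$ is the distribution of $p_d$ for $d\sim\mathcal M$.

Inputs may also carry finitely many *neutral features*. These are independent of $\mathbf X$ and have the same finitely supported law $u$ in every domain, so the input law becomes $p\otimes u$. The minimax error is

$$
\mathcal E_m^\lambda(\Pi)=\sup_u\ \inf_{\hat f}\ \sup_{\mathcal M}\Big\{\mathbb E J_{d_0}(\hat f)-\min_f\mathbb EJ_{d_0}(f)\Big\}. \tag{2}
$$

Here $\hat f$ ranges over all learners and $f$ over all classifiers. The distribution $\mathcal M$ ranges over those whose input law is $p\otimes u$ with $p\sim\Pi$. We call the expression in braces the *excess error*.

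## 4 Theoretical Bounds

For a nonnegative vector $z$ and input laws $p_1,\dots,p_k$, define

$$
N_s(z)=\max\Big\{\sum_ib_iz_i:\ 0\le b_i\le1,\ \sum_ib_i^2\le s\Big\},\qquad
\rho_s(p_1,\dots,p_k)=\frac1k\sum_xN_s\big(p_1(x),\dots,p_k(x)\big). \tag{3}
$$

Let $\pi_i(x)=p_i(x)/\sum_jp_j(x)$ be the posterior probability of domain $i$. Then $\rho_s$ is the mean of $N_s(\pi(\mathbf X))$ over the pooled inputs. Since $N_1$ is the Euclidean norm, $\rho_1$ ranges from $k^{-1/2}$ for identical laws to $1$ for disjoint ones. Neutral features do not change $\rho_s$.

Write $\lambda_*=\min\{\lambda,1-\lambda\}$. All proofs are in **Appendices A–C**.

**Theorem 1 (tight bound for a held-out domain).** Let $d_0,\dots,d_m$ be arbitrary domains with input laws $p_0,\dots,p_m$. Let $\mathcal F$ be a compact convex set of classifiers, and let $f^{-i}$ solve Eq. (5) on all domains except $d_i$. Then

$$
\frac1{m+1}\sum_iJ_{d_i}(f^{-i})\le\underbrace{\min_{f\in\mathcal F}\frac1{m+1}\sum_iJ_{d_i}(f)}_{\textbf{Term (1)}}+\underbrace{10\,\rho_s(p_0,\dots,p_m)}_{\textbf{Term (2)}}.
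$$

Conversely, let $\mathcal F$ contain all classifiers. For every list $p_0,\dots,p_m$, every $\eta>0$ and every learner, there are domains with input laws $p_i\otimes u$ on which the expected left side exceeds Term (1) by at least $\lambda_*\rho_s/72-\eta$.

**Term (1)** is the best value achievable with all domains in hand. **Term (2)** measures how well one input identifies its domain. It can be small even when every domain is far from the mixture of the others.

The population counterpart of $\rho_s$ is the *shift profile*

$$
\varphi(t)=\sum_x\ \sup\Big\{\mathbb E_{p\sim\Pi}[p(x)b(p)]:\ 0\le b\le1,\ \mathbb E_{p\sim\Pi}[b(p)^2]\le t\Big\}. \tag{4}
$$

It too is unchanged by neutral features.

**Theorem 2 (minimax error for every population).** For all $\Pi,m,L,K$ and $\lambda$,

$$
\frac{\lambda_*}{72}\,\varphi\Big(\frac{\log_2L}{m}\Big)\le\mathcal E_m^\lambda(\Pi)\le13\,\varphi\Big(\frac{\log_2L}{m}\Big).
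$$

The upper bound is attained by Eq. (5), without knowledge of $\Pi$. For accuracy alone,

$$
\frac1{12}\,\varphi\Big(\frac1m\Big)\le\mathcal E_m^0(\Pi)\le10\,\varphi\Big(\frac1m\Big).
$$

The first lower bound holds under favorable conditions. The learner may know $\Pi$ and the target's input law. The conditional law of the label is known and is the same in all domains, so optimal accuracy needs no training. There is also a Bayes-optimal classifier whose expected EOD violation is arbitrarily small. The difficulty lies entirely in finding it.

**Takeaways:** For fixed $\lambda\in(0,1)$, FairDG with $m$ sources is as hard as DG with $m/\log_2L$ sources, up to constants, however many groups there are. The upper bound also covers the whole Pareto front. By the minimax theorem, the closed convex hull of the learner's expected (risk, violation) pairs, as $\lambda$ varies, comes within $13\varphi(s/m)$ of dominating every attainable pair.

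## 5 An Information-Theoretic View

Let $\mu=\mathbb E_\Pi\,p$. For $p\sim\Pi$ and $\mathbf X\sim p$, the information density is $\imath=\ln(p(\mathbf X)/\mu(\mathbf X))$. Its mean is $I=I(\mathbf D;\mathbf X)$, the MI between domain and input. The information of order $\alpha>1$ (Sibson 1969) is

$$I_\alpha=\frac\alpha{\alpha-1}\ln\sum_x\big(\mathbb E\,p(x)^\alpha\big)^{1/\alpha},$$

and we set $I_1=I$. For $k$ sources, let $\bar p_k$ be their average input law and $\mathbf D_S$ a uniform source index. Arimoto's conditional Rényi entropy of order two is $H_2(\mathbf D_S\mid\mathbf X)=-2\ln\rho_1(p_1,\dots,p_k)$.

**Theorem 3 (coding theorem).**

(a) Up to universal constant factors,

$$\varphi(1/k)\ \asymp\ \mathbb E\,e^{-H_2(\mathbf D_S\mid\mathbf X)/2}\ \asymp\ \mathbb E\|\bar p_k-\mu\|_1+k^{-1/2}.$$

(b) For all $t,\tau>0$ and $1<\alpha\le2$,

$$\Pr\big(\imath\ge\ln\tfrac1t\big)\le\varphi(t)\le\min\Big\{\Pr(\imath>\ln\tau)+\sqrt{t\tau},\ \big(te^{I_\alpha}\big)^{1-1/\alpha}\Big\}.$$

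(c) Let $\Pi$ be finitely supported with $I>0$. Let $\Pi^r$ be the law of the product of $r$ independent draws from $\Pi$. Fix $L$, $K$ and $\lambda\in(0,1)$, and take $m=\lceil e^{rR}\rceil$. If $0\le R<I$, then $\liminf_r\mathcal E_m^\lambda(\Pi^r)\ge\lambda_*/72$. If $R>I$, then

$$\lim_{r\to\infty}-\frac1r\ln\mathcal E_m^\lambda(\Pi^r)=\max_{1\le\alpha\le2}\Big(1-\frac1\alpha\Big)(R-I_\alpha)>0.$$

By part (a), the source mixture only has to approximate the *average* input law $\mu$, although fairness is measured within each target separately. Approximating $\mu$ by a mixture of random components is the soft covering problem.

The information in Theorem 3 concerns the input. The objective of Lian et al. instead reduces information carried by the prediction. Even removing all of that information does not give the optimal rate.

**Theorem 4 (vanishing MI penalties do not suffice).** For every $m$, there is an $\mathcal M$ with $L=2$ and $K=2^m$, in which $(\mathbf X,\mathbf Y)$ has the same law in all domains, with the following property. Among classifiers satisfying

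$$I(\mathbf D_S;\hat{\mathbf Y}\mid\mathbf Y)=I(\mathbf G;\hat{\mathbf Y}\mid\mathbf Y,\mathbf D_S)=0,$$

the source risk has a unique minimizer, and its expected target violation is at least $1/8$. At $\lambda=1/2$ its excess error is at least $1/48$, whereas that of Eq. (5) is at most $13/\sqrt m$.

## 6 Proposed Method

Let $\psi_f(x)=\ln L-H(f(\cdot\mid x))\in[0,\ln L]$, where $H$ is Shannon entropy. This measures the confidence of $f$ at $x$. The learner solves the convex program

$$
\hat f\in\arg\min_{f\in\mathcal F}\ \underbrace{\sum_{i=1}^mJ_{d_i}(f)}_{\textbf{Utility and fairness}}+\underbrace{\sum_xw(x)\psi_f(x)}_{\textbf{Confidence penalty}},\qquad w(x)=\frac1sN_s\big(p_1(x),\dots,p_m(x)\big). \tag{5}
$$

After division by $m$, the penalty is the mean of $\psi_f(\mathbf X)N_s(\pi(\mathbf X))/s$ over the pooled inputs. For two classes, its strength is the Euclidean norm of the domain posterior. The model may therefore be confident where many sources contribute evidence, and is made cautious where one source dominates.

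## 7 Training from Finite Samples

A penalty of constant strength needs no densities and still reaches the threshold of Theorem 3(c). Let $\mathcal H$ be a finite class of at least two deterministic classifiers, such as networks with finite-precision weights. A distribution $q$ on $\mathcal H$ defines a randomized classifier.

Each source independently supplies $n$ labeled examples for the risk, $n/(LK)$ inputs from each cell for EOD, and $n'$ inputs from $p_i$. We assume that $LK$ divides $n$. Let $\hat J_i$ be the plug-in estimate of $J_{d_i}$, and let $\hat p_i$ be the empirical law of the last $n'$ inputs. For $\tau\ge1$, solve

$$
\hat q\in\arg\min_q\ \sum_{i=1}^m\Big(\hat J_i(q)+\beta\sum_x\hat p_i(x)\psi_q(x)\Big)+\gamma\,\mathrm{KL}(q\,\|\,\mathrm{Unif}(\mathcal H)), \tag{6}
$$

with $\beta=2\sqrt{\tau/((m+1)\ln L)}$ and $\gamma=\sqrt{2(m+1)/(n\ln|\mathcal H|)}$.

**Theorem 5 (finite samples).** The excess error of $\hat q$ over the best mixture of $\mathcal H$ is at most

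$$
\underbrace{8\Pr(\imath>\ln\tau)+8\sqrt{\frac{\tau\ln L}m}}_{\textbf{Domains}}+\underbrace{3\sqrt{\frac{\ln|\mathcal H|}{mn}}+2\sqrt{\frac{L^2K}n}+28L\sqrt{\frac{\tau\ln|\mathcal H|}{n'}}}_{\textbf{Samples}}.
$$

**Takeaways:** Larger models and more groups can be paid for with more examples from the same domains.

## 8 Conclusion

The number of sources needed for FairDG is determined by how much an input reveals about its domain, together with a logarithmic factor in the number of classes. An input-dependent confidence penalty is optimal up to constants for every population.

The lower bounds concern unrestricted classifiers with neutral features, and a restricted model class can need fewer domains. We have not determined the sharp dependence on $\lambda$ near $0$ and $1$, and we do not claim that the sample terms in Theorem 5 are optimal.

## References

- Blanchard, G.; Lee, G.; Scott, C. 2011. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*.
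- Bousquet, O.; Elisseeff, A. 2002. Stability and generalization. *JMLR*.
- Dong, Y.; et al. 2024. How does distribution matching help domain generalization: An information-theoretic analysis. arXiv:2406.09745.
- Duchi, J.; Hazan, E.; Singer, Y. 2011. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Duchi, J.; Jordan, M.; McMahan, B. 2013. Estimation, optimization, and parallelism when data is sparse. *NeurIPS*.
- Dwork, C.; Ghasemi, A.; Hu, L. 2026. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468.
- Dwork, C.; Hu, L.; Shao, H. 2025. How many domains suffice for domain generalization? arXiv:2506.16704.
- Han, T. S.; Verdú, S. 1993. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Hardt, M.; Price, E.; Srebro, N. 2016. Equality of opportunity in supervised learning. *NeurIPS*.
- Lian, T.; Hu, G.; Kollias, D.; Yang, X.; Celiktutan, O. 2025. Fair domain generalization: An information-theoretic view. arXiv:2507.05823.
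- Mansour, Y.; Mohri, M.; Rostamizadeh, A. 2009. Multiple source adaptation and the Rényi divergence. *UAI*.
- McMahan, B.; Streeter, M. 2010. Adaptive bound optimization for online convex optimization. *COLT*.
- Montgomery-Smith, S. 1990. The distribution of Rademacher sums. *Proc. AMS*.
- Pereyra, G.; et al. 2017. Regularizing neural networks by penalizing confident output distributions. arXiv:1701.06548.
- Pham, T.-H.; Zhang, X.; Zhang, P. 2023. Fairness and accuracy under domain generalization. *ICLR*.
- Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; Sridharan, K. 2010. Learnability, stability and uniform convergence. *JMLR*.
- Sibson, R. 1969. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Geb.*
- Wang, X.; Bai, L.; Yang, X.; Xu, R. Y. D. 2026. Extending Rademacher complexity-based generalization theory to domain generalization. arXiv:2611.25650.
- Wyner, A. 1975. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.
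- Yagli, S.; Cuff, P. 2019. Exact exponent for soft covering. *IEEE Trans. Inf. Theory*.

---

# Supplementary Material

**Overview.** Appendix A states five lemmas, Appendix B derives the theorems from them, and Appendix C proves the lemmas. Appendix D compares the bounds with earlier ones. Throughout, $M=m+1$.

## A. Lemmas

**Lemma 1.** Let $z\ge0$ be a bounded function on a finite measure space, not almost everywhere zero. Put

$$N_t=\sup\Big\{\int zb:\ 0\le b\le1,\ \int b^2\le t\Big\},\qquad V(w)=\int\min\{z,z^2/w\}.$$

Then:

(a) $N_t\le V(w)+tw/4$ for every $w>0$.

(b) $V(N_t/t)\le N_t$.

(c) $N_t\le N_{ct}\le\sqrt c\,N_t$ for $c\ge1$.

**Lemma 2.** For $k$ independent draws from $\Pi$, we have $\mathbb E\rho_s\le\frac54\varphi(s/k)$ for every $s>0$, and $\mathbb E\rho_1\ge\varphi(1/k)/\sqrt2$.

**Lemma 3.** For classifiers $f,f'$, let $\delta(x)=\mathrm{TV}(f(\cdot\mid x),f'(\cdot\mid x))$ be their *disagreement function*.

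(a) $J_d$ is the maximum of the linear functions obtained by replacing each TV distance in Eq. (1) by the difference of the probabilities of a fixed set. Each of these functions, and hence $J_d$, differs by at most $4\sum_xp_d(x)\delta(x)$ between $f$ and $f'$.

(b) Suppose $f$ minimizes $F=C+\sum_xw(x)\psi_{(\cdot)}(x)$ over a convex set, with $C$ convex and $w\ge0$. Then $F(f')-F(f)\ge2\sum_xw(x)\delta(x)^2$ throughout the set. The same holds when classifiers are parameterized by mixtures $q$.

(c) If $q$ minimizes $F=C+\gamma\,\mathrm{KL}(\cdot\,\|\,\mathrm{Unif}(\mathcal H))$ with $C$ convex, then $F(q')-F(q)\ge\gamma\,\mathrm{KL}(q'\|q)$.

**Lemma 4.** Let $(b_j,\sigma_j)\in[0,1]\times\{\pm1\}$ be independent pairs with $\sum_j\mathbb Eb_j^2\le(\ln L)/6$. Let $\xi_j$ be fair signs, independent of each other and of the pairs. Then $\Lambda_\pm=\prod_j(1\pm b_j\sigma_j\xi_j)$ satisfy $\mathbb E(\Lambda_+-\Lambda_-)^2\le L/3$.

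**Lemma 5 (hard domains).** Let $(p_i,b_i)$, $0\le i\le m$, be independent, possibly deterministic, pairs of an input law and a function $b_i:\mathcal X\to[0,1]$. Assume

$$\sum_{j\ne i}\mathbb E\,b_j(x)^2\le\frac{\ln L}6\qquad\text{for all }i,x.$$

For each integer $\nu\ge1$, there are a neutral law $u$, an independent random parameter $\theta$, and a randomized rule turning $(\theta,p_i,b_i)$ into a domain $d_i$ with input law $p_i\otimes u$. When the rule is applied independently for each $i$:

(a) The conditional law of the label given the input is fixed. A classifier $f^*$ depending only on $\theta$ attains the common Bayes risk $\mathcal R^*$ in every $d_i$, and $\mathbb E\Delta_{d_i}(f^*)\le L/\sqrt\nu$.

(b) Every classifier $f$ computed from $(d_j)_{j\ne i}$ and $p_i$ satisfies

$$\mathbb E[\mathcal R_{d_i}(f)-\mathcal R^*]+\mathbb E\Delta_{d_i}(f)\ge\frac1{24}\sum_x\mathbb E[p_i(x)b_i(x)].$$

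## B. Proofs of Theorems

**Proof of Theorem 1.** Let $F$ and $w$ be the objective and weights of Eq. (5) formed from all $M$ domains, and let $f$ minimize $F$. Let $F^{-i}$ and $w^{-i}$ be their versions without $d_i$.

Fix $x$ and a maximizer $b$ in the definition of $N_s(p_0(x),\dots,p_m(x))$. Deleting $b_i$ leaves a feasible vector, so $0\le w(x)-w^{-i}(x)\le b_ip_i(x)/s$. Hence

$$\sum_i\big(w(x)-w^{-i}(x)\big)\le w(x). \tag{7}$$

Put $g_i=J_{d_i}(f^{-i})-J_{d_i}(f)$, and let $\delta_i$ be the disagreement function of $f^{-i}$ and $f$. Lemma 3(b) and the inequality $F^{-i}(f^{-i})\le F^{-i}(f)$ give

$$2\sum_xw\delta_i^2\le F(f^{-i})-F(f)\le g_i+\ln L\sum_x(w-w^{-i}).$$

Lemma 3(a) gives $2g_i\le8\sum_xp_i\delta_i$. Adding the two inequalities and rearranging,

$$g_i\le\sum_x\big(8p_i\delta_i-2w\delta_i^2\big)+\ln L\sum_x(w-w^{-i}). \tag{8}$$

Points with $w(x)=0$ have all $p_i(x)=0$ and can be ignored. At the other points, $0\le\delta_i\le1$ implies

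$$8p_i\delta_i-2w\delta_i^2\le8\min\{p_i,p_i^2/w\}.$$

Sum Eq. (8) over $i$, using Eq. (7) and Lemma 1(b) with counting measure. Since $\sum_xw=M\rho_s/s$ and $\ln L\le s$, we obtain $\sum_ig_i\le9M\rho_s$. Optimality of $f$ also gives

$$\sum_iJ_{d_i}(f)\le\min_{f'\in\mathcal F}\sum_iJ_{d_i}(f')+M\rho_s.$$

Adding these bounds proves the first claim.

For the converse, let $(b_i(x))_i$ attain $N_{(\ln L)/6}(p_0(x),\dots,p_m(x))$ for each $x$, and apply Lemma 5. Both terms on the left of Lemma 5(b) are nonnegative. Therefore any learner satisfies

$$\mathbb E\big[J_{d_i}(f^{-i})-J_{d_i}(f^*)\big]\ge\frac{\lambda_*}{24}\sum_x\mathbb E[p_i(x)b_i(x)]-\frac L{\sqrt\nu}. \tag{9}$$

Since $(\ln L)/6\ge s/9$, Lemma 1(c) shows that the average of the right side over $i$ is at least $\lambda_*\rho_s/72-L/\sqrt\nu$. Take $\nu\ge L^2/\eta^2$, and fix a realization of the domains on which the gap is at least its mean. ∎

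**Proof of Theorem 2.** Under Assumption 2, all terms on the left in Theorem 1 have the same expectation. The expectation of Term (1) is at most $\min_f\mathbb EJ_{d_0}(f)$. Lemma 2 bounds the expectation of Term (2) by $13\varphi(s/m)$.

For the lower bound, let $t=(\ln L)/(6m)$. For each $x$, choose a function $b_x$ feasible in Eq. (4). Apply Lemma 5 with $p_i\sim\Pi$ and $b_i(x)=b_x(p_i)$. Given $\theta$, the domains are independent draws from an admissible distribution $\mathcal M_\theta$. Thus Eq. (9) bounds from below the excess error averaged over $\theta$. Optimizing the $b_x$ and letting $\nu\to\infty$ gives

$$\mathcal E_m^\lambda\ge\lambda_*\varphi(t)/24\ge\lambda_*\varphi(s/m)/72.$$

*Accuracy, upper bound.* Let $Q(x,y)=\mathbb EP_d(x,y)$, and let $\hat Q$ be its average over the sources. The classifier $\arg\max_y\hat Q(x,y)$ has excess risk at most $2\sum_x\|\hat Q(x,\cdot)-Q(x,\cdot)\|_2$. We have $\|P_{d_i}(x,\cdot)\|_2\le2p_i(x)$. Symmetrization and Jensen's inequality therefore bound the expected excess by

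$$\frac4m\sum_x\mathbb E\Big(\sum_i\|P_{d_i}(x,\cdot)\|_2^2\Big)^{1/2}\le8\,\mathbb E\rho_1\le10\,\varphi(1/m).$$

*Accuracy, lower bound.* Choose $b_x$ feasible for $t=(\ln2)/(6m)$, and draw independent fair signs $\theta(x)$. A domain consists of $p\sim\Pi$ and conditionally independent signs $\xi(x)$ with means $b_x(p)\theta(x)$. Add a neutral feature $A$ uniform on $\mathbb Z_L$, set $\mathbf Y=A+(1+\xi(\mathbf X))/2$, and let $\mathbf G$ be independent and uniform. All cells are equally likely.

Put $h(x,A)=f(A+1\mid x,A)-f(A\mid x,A)$. Compared with predicting $A+(1+\theta(x))/2$, the learner loses at least

$$\frac12\sum_x\mathbb E[p(x)b_x(p)]\,\big(1-\mathbb E[\theta(x)h(x,A)]\big).$$

Relative to fair source signs at $x$, the two values of $\theta(x)$ have the likelihood ratios $\Lambda_\pm$ of Lemma 4, with $\sigma_j=1$ and $L=2$. Writing $\mathbb E_0$ for expectation under fair signs, we get $\mathbb E[\theta(x)h]\le\frac12\mathbb E_0|\Lambda_+-\Lambda_-|\le\frac12$. The loss is thus at least $\varphi(t)/4\ge\varphi(1/m)/12$ after optimizing the $b_x$. ∎

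**Proof of Theorem 3.** (a) The first equivalence is Lemma 2. Let $c_k=\mathbb E\|\bar p_k-\mu\|_1$ and $a_k=\mathbb E\|k^{-1}\sum_i\epsilon_ip_i\|_1$, with independent fair signs $\epsilon_i$. Khintchine's inequality at each $x$ gives $a_k\le\mathbb E\rho_1\le\sqrt2a_k$. Symmetrization gives $c_k\le2a_k$. Writing $p_i=(p_i-\mu)+\mu$ and desymmetrizing gives $a_k\le2c_k+k^{-1/2}$. Together with $\rho_1\ge k^{-1/2}$, these prove the second equivalence.

(b) Points with $\mu(x)=0$ contribute nothing. Elsewhere, $b=\mathbf 1\{p(x)\ge\mu(x)/t\}$ is feasible by Markov's inequality, which gives the lower bound. For any feasible $b$, Cauchy–Schwarz gives

$$\mathbb E\big[p(x)b\,\mathbf 1\{p(x)\le\tau\mu(x)\}\big]\le\sqrt{t\tau}\,\mu(x).$$

The complementary parts sum to at most $\Pr(\imath>\ln\tau)$. Finally, $\alpha/(\alpha-1)\ge2$, so Hölder's inequality gives $\mathbb E[p(x)b]\le(\mathbb Ep(x)^\alpha)^{1/\alpha}t^{1-1/\alpha}$. Sum over $x$.

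(c) Under $\Pi^r$, the information density is a sum of $r$ independent copies of $\imath$. If $R<I$, part (b) and the law of large numbers give $\varphi(s/m)\to1$, and Theorem 2 applies.

Let $R>I$, and call the stated maximum $E(R)$. It is positive because $I_\alpha\to I$ as $\alpha\downarrow1$. The order-$\alpha$ information of $\Pi^r$ is $rI_\alpha$, so part (b) and Theorem 2 give $\mathcal E_m^\lambda=O(e^{-rE(R)})$.

In the other direction, Theorem 2 and part (a) bound $\mathcal E_m^\lambda$ below by a constant times $c_m$. Yagli and Cuff (2019) prove that $-r^{-1}\ln c_m\to E(R)$ for a finite memoryless channel with $R>I>0$ and $\lceil e^{rR}\rceil$ independent codewords with i.i.d. letters. We apply this to the channel that maps a point $p$ in the support of $\Pi$ to $\mathbf X\sim p$. ∎

**Proof of Theorem 4.** Let $\mathcal X=\mathbb F_2^{m+1}$, $\mathcal Y=\{\pm1\}$ and $\chi_a(x)=(-1)^{\langle a,x\rangle}$. List the nonzero vectors as $a_1,a_2,\dots$, with the first unit vector $e_1$ last. Put $\zeta=\sum_j3^{-j}\chi_{a_j}$.

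A domain is given by a uniform vector $v$ with $\langle e_1,v\rangle=1$. Its groups are the $2^m$ pairs $\{x,x+v\}$, indexed by their member with first coordinate zero. Its cells are equally likely, and

$$P(x\mid y,g)=\tfrac14\mathbf 1\{x\in g\}+2^{-(m+2)}\big(1+y\zeta(x)\big).$$

The law of $(\mathbf X,\mathbf Y)$ does not depend on $v$, and $\mathbf X$ is uniform. Hence the first MI term always vanishes and $\varphi(t)\le\sqrt t$. The latter gives the claim about Eq. (5).

Describe a classifier by its mean output $h:\mathcal X\to[-1,1]$. Its risk is $\frac12-\frac14\mathbb E[\zeta h]$. The second MI term vanishes exactly when $h(x)+h(x+v_i)$ is constant for each source $i$. Equivalently, the Fourier support of $h$ lies in $\{0\}\cup S$, where

$$S=\{a:\langle a,v_i\rangle=1\text{ for }1\le i\le m\}.$$

This affine space contains $e_1$ and has dimension at least one. Its first listed element $a^\circ$ is therefore not $e_1$.

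For feasible $h$, we have $\mathbb E[\zeta h]=\mathbb E[\zeta_Sh]$, where $\zeta_S=\sum_{a_j\in S}3^{-j}\chi_{a_j}$. The leading coefficient exceeds the sum of the others, so $\zeta_S$ never vanishes and has sign $\chi_{a^\circ}$. Since $\chi_{a^\circ}$ is feasible, it is the unique minimizer.

With probability $1/2$, the target has $\langle a^\circ,v\rangle=0$. Then $\chi_{a^\circ}$ is identically $+1$ on half of the groups and $-1$ on the rest. The positive prediction rates of the two halves differ by $1/2$, so $\Delta\ge1/4$. The expected violation is thus at least $1/8$. The risk is at least $5/12$, so at $\lambda=1/2$ we get $\mathbb EJ\ge\frac14+\frac1{48}$. A constant classifier has $J=\frac14$. ∎

**Proof of Theorem 5.** For the analysis, draw samples from $d_0$ as well. Let $q$ solve Eq. (6) on all $M$ domains, and let $q^{-i}$ solve it without $d_i$, with the same $\beta$ and $\gamma$. Let $\delta_i$ be their disagreement function. Put

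$$w=\beta\sum_j\hat p_j,\qquad g_i=J_{d_i}(q^{-i})-\hat J_i(q),\qquad B=\sqrt{L^2K/n}.$$

For a classifier independent of the samples from $d_i$, the expected TV error of the estimated prediction distribution in each cell is at most $B/2$, by Cauchy–Schwarz. Hence $\mathbb E\hat J_i\le\mathbb EJ_{d_i}+B$ for that classifier.

Apply Lemma 3(b) to the full objective and Lemma 3(c) to the objective without $d_i$. Adding them and taking expectations gives

$$\mathbb E\Big[2\sum_xw\delta_i^2+\gamma\,\mathrm{KL}(q\|q^{-i})\Big]\le\mathbb Eg_i+B+\beta\ln L. \tag{10}$$

Let $\ell$ be a linear function from Lemma 3(a) that attains $J_{d_i}$ at $q^{-i}$. Its plug-in estimate satisfies $\hat\ell\le\hat J_i$, so

$$g_i\le4\sum_xp_i\delta_i+(\ell-\hat\ell)(q).$$

Condition on the domains and on the samples from all domains except $d_i$. This fixes $q^{-i}$ and $\ell$. For each $h\in\mathcal H$, the estimate $\hat\ell(h)$ is unbiased and is a sum of independent terms whose squared ranges total at most $4/n$. Hoeffding's lemma gives $\mathbb E e^{a(\ell-\hat\ell)(h)}\le e^{a^2/(2n)}$. The Donsker–Varadhan inequality, with prior $q^{-i}$ and $a=2/\gamma$, then yields

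$$2\,\mathbb Eg_i\le\mathbb E\Big[8\sum_xp_i\delta_i+\gamma\,\mathrm{KL}(q\|q^{-i})\Big]+\frac2{\gamma n}.$$

Adding Eq. (10),

$$\mathbb Eg_i\le\mathbb E\sum_x\big(8p_i\delta_i-2w\delta_i^2\big)+B+\beta\ln L+\frac2{\gamma n}. \tag{11}$$

Let $Z=\sup_\delta\sum_{j,x}(p_j-\hat p_j)\delta^2$, over disagreement functions of two mixtures. Such a function has the form $\frac12\sum_y|f(y\mid x)-f'(y\mid x)|$. Symmetrization, followed by contraction for the square and for each absolute value, gives

$$\mathbb EZ\le\frac4{n'}\sum_y\mathbb E\max_{h\in\mathcal H}\sum_{l=1}^{Mn'}\epsilon_l\mathbf 1\{h(x_l)=y\}\le4L\sqrt{\frac{2M\ln|\mathcal H|}{n'}}.$$

Here the $x_l$ are the inputs defining the $\hat p_j$, and the last step is Massart's finite-class bound.

Replacing $w$ by $w^\circ=\beta\sum_jp_j$ in Eq. (11) costs at most $2\beta\,\mathbb EZ$. Moreover,

$$\sum_{i,x}\min\{p_i,p_i^2/w^\circ\}\le\sum_{i,x}p_i\mathbf 1\{p_i>\tau\mu\}+\frac\tau\beta.$$

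Finally, optimality of $q$ gives, for every fixed mixture $q^*$,

$$\frac1M\sum_i\mathbb E\hat J_i(q)\le\mathbb EJ_{d_0}(q^*)+B+\beta\ln L+\frac{\gamma\ln|\mathcal H|}M.$$

By exchangeability, the excess error is therefore at most

$$8\Pr(\imath>\ln\tau)+\frac{8\tau}{\beta M}+2\beta\ln L+\frac2{\gamma n}+\frac{\gamma\ln|\mathcal H|}M+2B+2\beta\,\mathbb EZ.$$

Substituting $\beta$ and $\gamma$ completes the proof. ∎

## C. Proofs for the Lemmas

**Proof of Lemma 1.** For (a), integrate $zb\le\min\{z,z^2/w\}+wb^2/4$.

For (b), let $w=N_t/t$ and $b=\min\{1,z/w\}$. Then $\int zb=V(w)$ and $\int b^2\le V(w)/w$. If $V(w)>N_t$, the function $b\sqrt{N_t/V(w)}$ is feasible and has value $\sqrt{N_tV(w)}>N_t$, a contradiction.

For (c), monotonicity is immediate. If $b$ is feasible for $ct$, then $b/\sqrt c$ is feasible for $t$. ∎

**Proof of Lemma 2.** Let $\varphi_x$ be the summand in Eq. (4) at $t=s/k$. If $\varphi_x=0$, then $p(x)=0$ almost surely. Otherwise put $w=\varphi_x/t$. Apply Lemma 1(a) with counting measure, and then Lemma 1(b) with $\Pi$:

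$$\mathbb EN_s(p_1(x),\dots,p_k(x))\le k\,\mathbb E\min\{p(x),p(x)^2/w\}+sw/4\le\tfrac54k\varphi_x.$$

Summing over $x$ proves the first claim.

For the second, let $b$ be feasible at $t=1/k$, and set $c_i=b(p_i)\big(1+\sum_{j\ne i}b(p_j)^2\big)^{-1/2}$. Since $b\le1$, we have $\sum_ic_i^2\le1$. Independence and Jensen's inequality give

$$\mathbb EN_1(p_1(x),\dots,p_k(x))\ge\sum_i\mathbb E[p_i(x)c_i]\ge k\,\mathbb E[p(x)b(p)]/\sqrt2.$$

Optimize $b$ and sum over $x$. ∎

**Proof of Lemma 3.** The representation in (a) is the definition of TV distance. Under any input distribution, the probability that the prediction falls in a given set changes by at most $\mathbb E\delta$. The risk therefore changes by at most $\mathbb E_{P_d}\delta$. Each cell occurs in $K-1$ pairs, so the fairness part changes by at most $\frac2{LK}\sum_{y,g}\mathbb E[\delta\mid y,g]$. Both quantities are at most $4\sum_xp_d\delta$.

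For (b) and (c), take probability vectors $v,v'$ and $v_a=(1-a)v+av'$. Then

$$H(v_a)-(1-a)H(v)-aH(v')=(1-a)\,\mathrm{KL}(v\|v_a)+a\,\mathrm{KL}(v'\|v_a).$$

By Pinsker's inequality, this is at least $2a(1-a)\mathrm{TV}(v,v')^2$. In (b), optimality of $f$ therefore gives

$$F(f)\le(1-a)F(f)+aF(f')-2a(1-a)\sum_xw\delta^2.$$

Rearrange, divide by $a$, and let $a\downarrow0$. For (c), argue in the same way, keeping only $a\,\mathrm{KL}(v'\|v_a)$ and using lower semicontinuity of KL. ∎

**Proof of Lemma 4.** With $\beta_j=\mathbb Eb_j^2$, independence gives

$$\mathbb E(\Lambda_+-\Lambda_-)^2=2\prod_j(1+\beta_j)-2\prod_j(1-\beta_j)\le4\sinh\Big(\sum_j\beta_j\Big).$$

The inequality holds because the $k$-th elementary symmetric polynomial of the $\beta_j$ is at most $(\sum_j\beta_j)^k/k!$. By convexity, $4\sinh((\ln L)/6)\le\frac23\sinh(\ln L)\le L/3$. ∎

**Proof of Lemma 5.** The inputs will be of two kinds. Predicting accurately on *informative* inputs creates a group disparity. Suitable predictions on *uninformative* inputs cancel it at no cost in risk, but they require a hidden table $\theta$.

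*Step 1: Construction.* Take $\mathcal Y=\{1,\dots,L\}$, and pair the classes by an involution $a\mapsto\bar a$ with at most one fixed point. Let $L'\ge2L/3$ be the number of paired classes. Give the groups values $e_g\in\{-1,0,1\}$ that sum to zero, with at most one zero. The average of $|e_g-e_{g'}|$ over unordered pairs lies in $[1,2]$.

The neutral features are three independent variables:

- a tag $T$, equal to $0$ with probability $1/2$ and otherwise uniform on $\mathcal Y$;
- a fair sign $C$;
- an index $\Omega$, uniform on $\{1,\dots,\nu\}$.

If $T=0$, the label is uniform. If $T=j\ne0$, the label is set to $j$ with probability $1/2$ and is otherwise drawn uniformly. Thus $\mathbf Y$ is uniform, and

$$\Pr(T=0\mid y)=\frac12,\qquad\Pr(T=j\mid y)=\frac{1+L\mathbf 1\{j=y\}}{4L}.$$

Let the entries $\theta(x,\omega)$ be independent and uniform on $\mathcal Y$. To form a domain from $(\theta,p,b)$, draw a vector $\sigma$ with $\sigma_{\bar a}=-\sigma_a$, using an independent fair sign for each pair and zero at the fixed point. Then draw independent signs $\xi(x,\omega)$ with means $b(x)\sigma_{\theta(x,\omega)}$. Let $\mathbf X\sim p$. Given the input and the label $y$, assign group $g$ with probability $(1+e_gv)/K$, where

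$$
v=\begin{cases}-\tfrac12C\,\xi(\mathbf X,\Omega),&T=0,\\[2pt] \dfrac{b(\mathbf X)\,\sigma_T}{1+L\mathbf 1\{T=y\}},&T\ne0.\end{cases}
$$

We have $|v|\le1$. Also $\mathbb E[v\mid y]=0$ within the domain, because $\mathbb EC=0$ and $\sum_a\sigma_a=0$. All cells are therefore equally likely, and the input law is $p\otimes u$.

*Step 2: Risk and violation.* The risk depends only on the predictions at $T\ne0$:

$$\mathcal R(f)-\mathcal R^*=\tfrac14\Pr(\hat{\mathbf Y}\ne T\mid T\ne0). \tag{12}$$

The input distribution in cell $(y,g)$ has density $1+e_gv$ relative to the input distribution given $y$. The probabilities of predicting $a$ in groups $g$ and $g'$ thus differ by $(e_g-e_{g'})z_a$, where

$$z_a=\frac14\sum_xp(x)\operatorname*{avg}_{c,\omega}\Big[\frac{b(x)}L\sum_{j=1}^L\sigma_jf(a\mid x,j,c,\omega)-c\,\xi(x,\omega)f(a\mid x,0,c,\omega)\Big].$$

This does not depend on $y$. Consequently

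$$\frac12\sum_a\sigma_az_a\le\frac12\sum_a|z_a|\le\Delta(f)\le\sum_a|z_a|. \tag{13}$$

*Step 3: The comparator.* Let $f^*$ predict $T$ when $T\ne0$. When $T=0$, let it predict $\theta(x,\omega)$ if $c=1$ and $\overline{\theta(x,\omega)}$ if $c=-1$. By Eq. (12), it is Bayes-optimal. After averaging over $c$, its bracket in $z_a$ is

$$\frac{b(x)\sigma_a}L-\frac{\xi(x,\omega)}2\big(\mathbf 1\{\theta(x,\omega)=a\}-\mathbf 1\{\theta(x,\omega)=\bar a\}\big).$$

Given $(p,b,\sigma)$, these variables are independent over $\omega$, with mean zero and variance at most $1$. Hence $\mathbb E|z_a|\le\nu^{-1/2}$, and Eq. (13) proves (a).

*Step 4: The table cannot be guessed.* Fix $x,\omega,c$ and the target's pair $(p,b)$. Abbreviate $\vartheta=\theta(x,\omega)$ and $f_a=f(a\mid x,0,c,\omega)$. Give the learner the variables $(p_j,b_j,\sigma^{(j)},\xi^{(j)})$ of every source $j$, which determine the source domains.

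Let $\mathbb E_0$ refer to the experiment in which the source signs $\xi^{(j)}(x,\omega)$ are replaced by independent fair signs. Given $\vartheta=a$, the likelihood ratio of the learner's data is

$$\Lambda_a=\prod_j\big(1+b_j(x)\,\sigma^{(j)}_a\,\xi^{(j)}(x,\omega)\big).$$

Since $(f_a)_a$ is a probability vector, applying Lemma 4 to each of the $L'/2$ class pairs gives

$$\big|\mathbb E[f_\vartheta-f_{\bar\vartheta}]\big|=\frac1L\Big|\mathbb E_0\sum_af_a(\Lambda_a-\Lambda_{\bar a})\Big|\le\frac1L\,\mathbb E_0\max_a|\Lambda_a-\Lambda_{\bar a}|\le\frac1L\sqrt{\frac{L'}2\cdot\frac L3}\le\frac{L'}{2L}. \tag{14}$$

*Step 5: The target.* Given $(\theta,p,b)$, the target's signs are independent of $f$. They satisfy

$$\mathbb E[\sigma_a\sigma_j]=\mathbf 1\{a=j\}-\mathbf 1\{a=\bar j\},\qquad\mathbb E[\sigma_a\xi(x,\omega)]=b(x)\big(\mathbf 1\{a=\vartheta\}-\mathbf 1\{a=\bar\vartheta\}\big).$$

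Therefore

$$\mathbb E\sum_a\sigma_az_a=\frac14\,\mathbb E\sum_xp(x)b(x)\operatorname*{avg}_{c,\omega}\Big[\frac1L\sum_j\big(f(j\mid x,j,c,\omega)-f(\bar j\mid x,j,c,\omega)\big)-c\,(f_\vartheta-f_{\bar\vartheta})\Big].$$

For a paired class $j$, the difference in the inner sum is at least $1-2(1-f(j\mid x,j,c,\omega))$. For the fixed point it is zero. Let $W=\sum_x\mathbb E[p(x)b(x)]$. Using $b\le1$ and Eqs. (12)–(14),

$$\mathbb E\Delta(f)\ge\frac18\Big(\frac{L'}LW-8\,\mathbb E[\mathcal R(f)-\mathcal R^*]-\frac{L'}{2L}W\Big)\ge\frac W{24}-\mathbb E[\mathcal R(f)-\mathcal R^*].$$

This proves (b). ∎

## D. Comparisons with the Theoretical Bounds

**Bounds based on a source–target distance.** Let the cells be equally likely, and let each input law be uniform on a uniformly random half of $\mathcal X$. On average, the source mixture puts mass $1/2$ outside the target's support. The distance term in Theorem 1 of Lian et al. therefore has expectation at least $1/2$ for every $m$, under the 0–1 loss. Here $\imath=\ln2$, so Theorems 2 and 3 give excess error at most $13\sqrt{2\log_2L/m}$ for risk and fairness together.

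**Bounds based on model capacity.** Unrestricted binary classifiers have VC dimension $|\mathcal X|$, so VC bounds give nothing in this example when $\mathcal X$ is large. A restricted class can, however, help when $\varphi$ is close to one, and our proof can use this. Suppose every disagreement function $\delta$ of $\mathcal F$ satisfies $(\mathbb E_{p_i}\delta)^2\le\Gamma\,\mathbb E_{\bar p}\delta^2$ for all $i$, where $\bar p$ averages all $M$ input laws. Take $w=\beta\sum_jp_j$, which also satisfies Eq. (7). Then Eq. (8) bounds the held-out excess by

$$\frac{8\Gamma}{\beta M}+2\beta\ln L,$$

which equals $8\sqrt{\Gamma\ln L/M}$ for the best $\beta$. This condition does not require overlapping supports.

**Summary:** The earlier FairDG bounds measure the distance from one target to the sources. The minimax error is governed instead by the distance from the source mixture to the population average, evaluated at $m/\log_2L$ sources.
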